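# Vote Elicitation in Few Rounds: The Cost of Limited Interaction for Scoring Rules with Independent Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental vote elicitation saves information, but it makes voters wait for one another. We determine how much of the saving survives when the number of rounds is limited, for positional scoring rules with $m$ alternatives and independent voters whose distributions are known. Every protocol that determines the winner by top-$k$ queries, under a fixed tie-breaking order, can be converted into one that uses $r$ rounds, with each voter interviewed separately in each round. For fixed $r$ and any fixed success probability below one, the expected cost grows by a factor $O(m^{1/r}\log m)$, and a factor $\Omega(m^{1/r})$ can be necessary. With $O(\log m)$ rounds the factor is polylogarithmic in $m$. No such conversion exists if the goal is to find any alternative with max regret at most $\varepsilon$: for certain approval elections, $2^{c\sqrt{\log m}}$ rounds still lose a factor $2^{c\sqrt{\log m}}$, where $c>0$ is a constant. Finally, for explicitly listed distributions and polynomially bounded integer scores, we give a polynomial-time polylogarithmic approximation to the optimal winner-determination protocol.

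**Keywords:** social choice, preference elicitation, minimax regret, rounds of adaptivity.

## 1 Introduction

A group can often settle on an alternative long before its members have ranked all the options. Elicitation protocols exploit this by choosing each question in the light of earlier answers. The resulting dependence is itself a burden, since no voter can finish until the others have responded.

Lu and Boutilier [17] formulated this as a tradeoff among three quantities under a probabilistic model of preferences: the information elicited, the number of rounds, and the max regret of the chosen alternative. They analyzed one-round protocols and left the design of optimal multi-round protocols open. Two questions are central to that program. How much information is lost by allowing only $r$ rounds? And can a nearly optimal protocol be computed?

We answer both for winner determination under positional scoring rules with independent voters, the second for explicitly listed distributions. Our main result is a general method of compressing rounds. Take any sequential protocol. In each round, interview every voter as that protocol would have interviewed her in several simulated electorates, drawn from the current posterior. For top-$k$ queries, $r$ such rounds determine the winner with probability $1-\delta$. For fixed $\delta$, the expected cost grows by a factor $m^{1/r}$, up to factors polynomial in $r$ and $\log m$ (Theorem 1). The bound does not depend on the number of voters, the scoring vector or the distributions. The exponent $1/r$ is optimal (Theorem 2). The method also applies to arbitrary yes/no questions, with further logarithmic losses.

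The third quantity, regret, behaves differently. Our method preserves a regret guarantee at an additional cost that depends on how many alternatives the original protocol leaves in contention. Some additional cost is unavoidable. When any alternative of max regret at most $\varepsilon$ is acceptable, there are elections in which polylogarithmically many rounds cannot come within a polylogarithmic factor of the sequential cost (Theorem 3). The proof embeds a cryptographic proof of sequential work in the ballots. Both lower bounds use $k$-approval scoring and independent voters who are not identically distributed.

Lastly, for listed distributions and integer scores at most $W$, we compute in polynomial time a sequential protocol within a factor $O(\log^3(mnW))$ of the optimum for $n$ voters (Theorem 4). Compressing it gives an efficient $r$-round protocol.

## 2 Background

### 2.1 Voting Rules

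There are $n$ voters and a set $A$ of $m\ge2$ alternatives. Voter $i$ has a ranking $v_i$, in which $a$ has position $v_i(a)$. Given a scoring vector $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, the score of $a$ in the profile $\mathbf v$ is
$$s(a,\mathbf v)=b(a)+\sum_i\alpha_{v_i(a)} .$$
Borda uses $\alpha_j=m-j$. The $k$-approval rule gives one point to each of the first $k$ positions.

The offsets $b(a)$ encode tie-breaking. For *winner determination* they are distinct, and differ by less than the smallest positive difference between two sums of $n$ entries of $\alpha$. For *regret* problems they are zero.

### 2.2 Vote Elicitation

Worst-case communication bounds for common rules are close to the cost of full elicitation, and optimal elicitation is computationally hard [3, 4]. Practical protocols use minimax regret [16] or batches of positional queries [15]. Probabilistic analyses of top-$k$ voting [8, 17, 20] concern a single round.

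Shah and Yu [21] compare sequential protocols with the shortest certificate in hindsight. They obtain a competitive ratio of $O(\sqrt m)$ for Borda, and show that the optimal ratio for $k$-approval is $k$ when $k\ge2$. Our benchmark is the best protocol for the distribution, which permits polylogarithmic guarantees for all scoring rules. Pruning by upper and lower bounds on scores, used in [15, 21] and below, is also familiar from database aggregation [7].

### 2.3 Adaptivity under Probabilistic Models

Hellerstein, Liu and Schewior [12] study independent voters whose ballots can be inspected at a cost. They give an 8-approximation for plurality. For absolute majority, they achieve a constant factor with two rounds, each of which inspects ballots in a preset order until a stopping condition holds.

Two general results come close to our problem. Stochastic submodular cover with goal value $Q$ admits an $r$-round $O(Q^{1/r}\log Q)$-approximation [9], improving on [1]. However, the standard encoding [5] of "some alternative is a necessary winner" makes $Q$ exponential in $m$. Functions of $d$ halfspaces can be evaluated non-adaptively, with a witness, within a factor $O(d^2\log d)$ [10], but an election involves $\Theta(m^2)$ comparisons. Both results also treat a voter as a single test, rather than as someone who can answer in part. We know of no earlier tight bound on the cost of limiting rounds for general scoring rules in this probabilistic setting.

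## 3 A Model of Multi-round Elicitation

The profile is drawn from a known distribution $P=P_1\times\dots\times P_n$. This includes i.i.d. voters from a Mallows model or a mixture of such models.

A *query* asks one voter for some function of her ranking and has a nonnegative cost. Our main class is that of *prefix queries*. Here each voter reveals her ranking from the top in a fixed sequence of steps, each with a positive integer cost. With *next-best queries*, each step reveals one position and costs 1, so a top-$k$ query costs $k$. With *whole-ballot queries* there is one step per voter.

An *interview* is a decision tree of queries to one voter. In each *round*, a protocol chooses one interview per voter, based on its coins and all earlier rounds, and conducts them in parallel. These are the sessions of [17, footnote 3]. A *sequential* protocol may use any number of rounds. We write $\operatorname{cost}(\pi)$ for the expected total cost of $\pi$. Conditioning on the history of any protocol leaves the voters independent.

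A partial profile $\mathbf p$ gives, for each voter, the set of all rankings consistent with her answers. Let $U(a)$ and $L(a)$ be the largest and smallest scores of $a$ over completions of $\mathbf p$. Each is $b(a)$ plus a sum of one term per voter. The max regret $MR(a,\mathbf p)$ is the maximum of $s(c,\mathbf v)-s(a,\mathbf v)$ over alternatives $c$ and completions $\mathbf v$. We call $\mathbf p$ an *$\varepsilon$-certificate for $a$* if
$$U(c)\le L(a)+\varepsilon\qquad\text{for all }c\ne a. \tag{1}$$

This implies $MR(a,\mathbf p)\le\varepsilon$. For prefix queries the two conditions are equivalent, since one completion can place $c$ as high as possible and $a$ as low as possible in every ranking.

The *contenders* of the certificate are the alternatives $c$ with $U(c)\ge L(a)$. Winner determination is the case $\varepsilon=0$ with tie-breaking offsets. There the bounds of different alternatives are never equal, so the winner is the only contender.

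## 4 Probably Correct $r$-round Protocols

Let $\pi$ be a deterministic protocol that always ends with an $\varepsilon$-certificate, and let $w\ge1$ be its expected number of contenders. Given $r\ge1$ and $\delta\in(0,1)$, put
$$\Gamma=\frac{2(r+1)}{\delta}\max\Big\{m^{1/r},\frac{8w}{\delta}\Big\}.$$
Let $\ell\ge3$ be the least integer for which $\beta=(6+4\ln\ell)/\ell$ is at most $1/\Gamma$. Then $\ell=O(\Gamma\log\Gamma)$.

In each of $r$ rounds, do the following independently for every voter $i$.

1. Draw $K=\lceil\ell\ln(n\ell)\rceil$ independent profiles of the other voters from the current posterior.
2. For each draw, run $\pi$ from its beginning. Answer queries to the other voters from the draw, and put queries to $i$ to the real voter.

We call each run a *replay*. The replays of one voter together form a single interview.

For prefix queries there is a cheaper variant. Use only $K=\ell$ replays, and add the following.

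3. Go through voter $i$'s steps in order. Take each step as long as the probability that $\pi$ takes it exceeds $1/\ell$. This probability is conditioned on the history before the round and on her answers to the preceding steps.

**Theorem 1.** *For every scoring vector and every product distribution, this $r$-round protocol ends with an $\varepsilon$-certificate with probability at least $1-\delta$. Its expected cost is at most $\operatorname{cost}(\pi)$ times*

*(a) $O(r\Gamma\log\Gamma\,\log(n\Gamma))$ for arbitrary queries;*

*(b) $O(r\Gamma\log\Gamma)$ for prefix queries, using the variant.*

Simulating an adaptive policy on fresh samples is a standard device in the study of adaptivity gaps [1, 11]. The following lemma shows that replays match the total progress of $\pi$ on any one alternative, with no loss in value. Its truncation argument is the critical-scale technique of [10, 14]. We need a version that assumes only the conditional marginals.

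**Lemma 1.** *Let all variables below take finitely many values, and let the tuples $(v_i,Y_{i1},\dots,Y_{i\ell})$ be independent across $i$. Suppose that, given $v_i$, the $Y_{ij}$ are independent and each has the conditional law of $X_i$ given $v_i$. Put*
$$q_i=\min\{x:\Pr[X_i>x\mid v_i]\le1/\ell\},\qquad Y_i=\max\{q_i,Y_{i1},\dots,Y_{i\ell}\}.$$
*Then, whatever the dependence among the $X_i$,*
$$\Pr\Big[\sum_iX_i>\sum_iY_i\Big]\le\frac{5+4\ln\ell}{\ell}.$$

*Proof.* Put $E_i=(X_i-q_i)^+$ and $F_i=Y_i-q_i$. It suffices to bound the probability that $\sum E_i>\sum F_i$. The $F_i$ are independent and nonnegative. For $x\ge0$, the probability $p=\Pr[E_i>x\mid v_i]$ is at most $1/\ell$, so
$$\Pr[F_i>x\mid v_i]=1-(1-p)^\ell\ge\ell p/2. \tag{2}$$

Let $\lambda=2(1+\ln\ell)$. If $\sum_i\Pr[F_i>0]\le\lambda$, then by (2) some $E_i$ is positive with probability at most $2\lambda/\ell$, and we are done.

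Otherwise, by continuity, there is a $\tau>0$ with $\sum_i\mathbb E\min(F_i/\tau,1)=\lambda$. Integrating (2) and applying Markov's inequality gives
$$\Pr\Big[\sum_iE_i\ge\tau\Big]\le\sum_i\mathbb E\min(E_i/\tau,1)\le2\lambda/\ell .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives
$$\Pr\Big[\sum_iF_i<\tau\Big]\le e\prod_i\mathbb E\,e^{-\min(F_i/\tau,1)}\le e^{1-\lambda/2}=1/\ell .$$
Adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Let $H_t$ be the history after round $t$, including the simulated profiles, and let $U_t,L_t$ be the corresponding score bounds. For comparison, imagine running $\pi$ on the true profile. Let $a^*$ be its output, let $U^*,L^*$ be its final bounds, and put $\theta=L^*(a^*)$. These are random variables that our protocol does not observe.

*Cost.* Condition on $H_{t-1}$. The voters are independent, so a replay for voter $i$ has the same expected cost as the queries that the true run puts to $i$. Summing over voters and averaging over $H_{t-1}$, the replays of one round cost at most $K\operatorname{cost}(\pi)$.

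Step 3 takes a step only if $\pi$ takes it with conditional probability above $1/\ell$. It therefore adds at most $\ell\operatorname{cost}(\pi)$ per round. The cost bounds follow.

*One round.* We claim that, for every alternative $c$,
$$\Pr[U_t(c)>U^*(c)\mid H_{t-1}]\le\beta,\qquad\Pr[L_t(c)<L^*(c)\mid H_{t-1}]\le\beta. \tag{3}$$

Work conditionally on $H_{t-1}$. For the first inequality, let $X_i$ be the negative of voter $i$'s term in $U^*(c)$. Let $Y_{ij}$ be the same quantity computed from her $j$th replay. For the second inequality, use her term in $L^*(c)$ without changing the sign. In both cases the hypotheses of Lemma 1 hold. The value that we attain for voter $i$ is at least every $Y_{ij}$. It remains to show that, except with probability $1/\ell$, it is also at least $q_i$ for all $i$.

In version (a), note that $\Pr[X_i\ge q_i\mid v_i]>1/\ell$. Hence the probability that all $K$ replays of some voter fall below her $q_i$ is at most $ne^{-K/\ell}\le1/\ell$.

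In version (b), whether $\pi$ takes a given step with voter $i$ depends on $v_i$ only through her answers to the preceding steps. So, given $v_i$, the probability that $\pi$ goes further than step 3 did is at most $1/\ell$. The value attained by step 3 is therefore at least $q_i$. This proves (3).

*Many rounds.* Put $\eta=\delta/(2(r+1))$ and $\rho=\beta/\eta$. By the choice of $\beta$,
$$\rho\le m^{-1/r},\qquad\rho\le\frac{\delta}{8w}\le\frac12 .$$
Define shortlists by $Z_0=A$ and, for $1\le t<r$,
$$Z_t=\{c\in Z_{t-1}:\Pr[U_t(c)\ge\theta\mid H_t]>\eta\}.$$
The set $Z_t$ is determined by $H_t$.

Call round $t<r$ *bad* if some $c\in Z_{t-1}\setminus Z_t$ has $U_t(c)\ge\theta$. This happens exactly when it happens for the discarded alternative with the largest $U_t$, and that alternative is determined by $H_t$. Thus round $t$ is bad with probability at most $\eta$, however many alternatives it discards.

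If $U_t(c)\ge\theta$, then either $c$ is a contender of the true run or $U_t(c)>U^*(c)$. By (3),
$$\mathbb E|Z_t|\le\frac1\eta\,\mathbb E\sum_{c\in Z_{t-1}}\mathbf 1[U_t(c)\ge\theta]\le\frac w\eta+\rho\,\mathbb E|Z_{t-1}| .$$
Consequently $\mathbb E|Z_{r-1}|\le m\rho^{r-1}+2w/\eta$.

Call round $r$ bad if some $c\in Z_{r-1}$ has $U_r(c)>U^*(c)$ or $L_r(c)<L^*(c)$. By (3), this has probability at most
$$2\beta\,\mathbb E|Z_{r-1}|\le2\eta m\rho^r+4w\rho\le2\eta+\delta/2 .$$
Altogether, some round is bad with probability at most $(r+1)\eta+\delta/2=\delta$.

Suppose that no round is bad. We always have $U_t(a^*)\ge s(a^*,\mathbf v)\ge\theta$, so $a^*$ is never discarded. Hence $L_r(a^*)\ge\theta$. Every discarded alternative has $U_r(c)<\theta$. Every other $c\ne a^*$ has $U_r(c)\le U^*(c)\le\theta+\varepsilon$. This is (1) for $a^*$. ∎

We draw four consequences.

First, for winner determination we have $w=1$, and with prefix queries $\pi$ may be the optimal sequential protocol. For fixed $r$ and $\delta$, the overhead is then $O(m^{1/r}\log m)$. For $r=\lceil\log_2m\rceil$ and fixed $\delta$, it is $O(\log^2m\log\log m)$.

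Second, the shortlists occur only in the analysis. Version (a) needs only the ability to run $\pi$ and to sample from the posterior, so it can be applied to an existing heuristic. Under a Mallows model, for example, the alternatives below a known prefix again follow a Mallows model.

Third, for winner determination the form (1) is a mild requirement. Suppose each query costs at least 1, and the score that a voter gives to a named alternative can be learned at cost $\kappa$. Any protocol that determines the winner can finish by asking every voter for the winner's score, after which (1) holds. It must already have queried at least $n/2$ voters, since otherwise the unqueried voters could overturn the result. Its cost therefore grows by a factor of at most $1+2\kappa$. For arbitrary yes/no questions, $\kappa=\lceil\log_2m\rceil$. Theorem 1(a) thus also bounds the cost of limiting rounds in the communication model of [4], with cost measured in expectation.

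Fourth, for winner determination with next-best queries, both the failure probability and the interviews can be removed. Repeat the logarithmic-round protocol $\lceil\log_2m\rceil$ times with $\delta=1/2$, each time on the current posterior. If it has still not succeeded, elicit everything, at an expected cost of at most $n\le2\operatorname{cost}(\pi)$. Each interview can be implemented by requests for the top $1,2,4,\dots$ positions, which at most doubles its cost. The result always finds the winner, asks each voter at most one top-$k$ query per round, and uses $O(\log^3m)$ rounds with overhead polylogarithmic in $m$.

## 5 Limits on Reducing Rounds

Both constructions in this section use $k$-approval and next-best queries. Each ranking begins with a long fixed segment, and the rest depends on a private random *secret*. A voter is *opened* when she is first read beyond that segment. Since the segment is fixed, the set of voters opened in a round is determined by the protocol's coins and the secrets of voters opened in earlier rounds.

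### 5.1 Winner Determination

The first construction is a pointer-chasing tree, in the spirit of the covering lower bound of [1].

**Theorem 2.** *For every $r\ge1$ and infinitely many $m$, there is a $k$-approval election with independent voters with the following property. Any $r$-round next-best protocol that determines the winner with probability at least $1/2$ has expected cost at least $m^{1/r}/(16(r+2))$ times that of the optimal sequential protocol.*

*Proof.* Take a complete $D$-ary tree of depth $r$, where $D\ge2$, with $M=D^r$ leaves. There is one voter per node, so $n<2M$. The alternatives are a favorite $a$, one rival per leaf, and $2M$ dummies. Thus $m=3M+1$. Let $k=2M+1$. Ties favor rivals, then $a$, then dummies.

The secret of an internal voter is a pointer to a uniformly random child. She *rejects* the rivals that lie below her node but not below that child. A leaf voter rejects her own rival. Each voter ranks, in order:

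- $a$, followed by the first $M$ dummies (the fixed segment);
- the rivals she does not reject;
- the other $M$ dummies;
- the rivals she rejects.

She approves exactly those rivals that she does not reject. The winner is always $a$.

A sequential protocol reads everyone's first position. It then follows the pointers from the root to a leaf $x$, reading $k$ positions of each voter on the path. Every rival is rejected by one of these $r+1$ voters, so $a$ is certified. The cost is at most $(r+2)k$.

The rival at $x$ is rejected only by the voter at $x$. If she is not opened, there is a completion in which this rival has $n$ approvals and beats $a$. So every certificate requires opening $x$.

Call the opening of a non-root node a *guess* if its parent was not opened in an earlier round. A guess is *correct* if the parent points to that node, which has conditional probability $1/D$. Without a correct guess, the path node at depth $j$ is opened no earlier than round $j+1$. Success in $r$ rounds therefore requires a correct guess.

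It follows that the expected number of openings is at least $D/2$, and the expected cost is at least $(M+1)D/2$. The ratio to the sequential cost is at least $D/(4(r+2))$. Finally, $D\ge m^{1/r}/4$. ∎

### 5.2 Regret Guarantees

A regret tolerance can only lower the cost of elicitation. The next theorem shows that the saving may be available only to protocols with many rounds. Even $\varepsilon=0$ has this effect when the protocol may choose freely among tied alternatives.

**Theorem 3.** *There is a constant $c>0$ such that, for every $\varepsilon\ge0$ and infinitely many $m$, there is a $k$-approval election with independent voters with the following property. Put $g=2^{c\sqrt{\log m}}$. Any next-best protocol with at most $g$ rounds that reaches minimax regret at most $\varepsilon$ with probability at least $1/2$ has expected cost at least $g$ times that of a sequential protocol that always does so.*

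A proof of sequential work [18] is a short witness that can be found by a long chain of oracle calls, but not by a few large batches. We let voters play the oracle and make each possible witness an alternative. The graph and the soundness argument are those of Cohen and Pietrzak [2], with the challenge supplied by the oracle. We give a full proof for our parameters.

*Proof.* Let $d$ be large, let $T=2^d$, and let $\Lambda$ be a set of $T^5$ labels. Identify the nodes of a binary tree of depth $d$ with binary strings. Define
$$\operatorname{pre}(u)=\begin{cases}\{u0,u1\}&\text{if $u$ is internal,}\\ \{x0:x1\text{ is a prefix of }u\}&\text{if $u$ is a leaf.}\end{cases}$$

*Voters.* There are three kinds.

- For each node $u$ and map $y:\operatorname{pre}(u)\to\Lambda$, there is a *hash voter* named $(u,y)$. Her secret is a uniform label.
- For each $z\in\Lambda$, there is a *challenge voter* named $z$. Her secret is a uniform triple of leaves.
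- There are $\lfloor\varepsilon\rfloor$ *idle voters*.

Each name contains at most $d$ labels. Let $n_0=n-\lfloor\varepsilon\rfloor$ be the number of voters with secrets.

*Witnesses.* A *witness* consists of a triple of leaves and a labeling $y$ of the nodes on their root-to-leaf paths and of those nodes' siblings. It *involves* the hash voter $(u,y|_{\operatorname{pre}(u)})$ for each path node $u$, and *agrees* with her if her secret is $y(u)$. It also involves the challenge voter $y(\text{root})$, and agrees with her if her secret is the triple. It is *valid* if it agrees with every voter it involves.

The number $M$ of witnesses is at most $T^3|\Lambda|^{6d+1}$. Put $B=nM$ and $k=T^2B+1$. The alternatives are the witnesses and $k+T^5$ private dummies for each voter. For $d$ large enough in terms of $\varepsilon$, we have $\log m=O(d^2)$ with an absolute constant.

*Rankings.* An idle voter fills her first $k$ positions with her private dummies. A voter with a secret ranks, in order:

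- the witnesses that do not involve her, then private dummies up to position $B$ (the fixed segment);
- one private dummy that identifies her secret;
- the witnesses that involve her and agree with her;
- private dummies up to position $k$;
- all remaining alternatives.

*A sequential protocol.* Read the first $M$ positions of every voter. Then label the whole tree in left-to-right post-order. The label of $u$ is the secret of the hash voter named by $u$ and the labels of $\operatorname{pre}(u)$, which are already known. Finally, open the challenge voter named by the root label.

This opens $2T$ voters, each of whom we read to position $2B$. The total cost is at most $5TB$. The challenge triple and the computed labels form a valid witness, which all $n_0$ voters with secrets have now listed. Its max regret is at most $n-n_0\le\varepsilon$.

*What a certificate requires.* Suppose a run costs at most $T^2B$. Then it opens at most $T^2$ voters and reads nobody to position $k$. Hence $U(c)=n$ for every alternative $c$, while $L(a)$ is the number of voters who have listed $a$.

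An $\varepsilon$-certificate therefore needs an alternative listed by $n_0$ voters. This cannot be a private dummy, and idle voters list no witnesses. So it is a valid witness, and every voter it involves has been opened.

We show that a protocol with $r\le T^{1/4}$ rounds achieves this with probability less than $1/4$. We may assume that it halts before any round that would bring the number of openings above $T^2$.

*Coincidences.* A *coincidence* occurs if the secret of an opened hash voter equals the secret of another opened hash voter, or occurs in the name of a voter opened in the same or an earlier round. Reveal the secrets one at a time, in order of rounds. Each is uniform and must avoid at most $(d+1)T^2$ labels already determined. So a coincidence has probability at most $(d+1)T^4/T^5=(d+1)/T$.

Without a coincidence:

(i) opened hash voters have distinct secrets;

(ii) an opened voter whose name contains the secret of an opened hash voter is opened in a strictly later round than that hash voter.

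*Ready leaves.* Let the challenge voter $z$ be opened in round $t$. Call a leaf *ready for $z$* if its path and the path's siblings have a labeling $y$ such that $y(\text{root})=z$ and, for every path node $u$, the voter $(u,y|_{\operatorname{pre}(u)})$ was opened before round $t$ and has secret $y(u)$.

The set of ready leaves is determined before her secret is seen. Thus the probability that some opened challenge voter has at most $r$ ready leaves, and that all three of her own leaves are ready, is at most
$$T^2(r/T)^3\le T^{-1/4}. \tag{4}$$

Without a coincidence, at most $r$ leaves are ready for any $z$. To see this, fix a labeling for each ready leaf. Let $\gamma$ be to the left of $\gamma'$, with labelings $y,y'$ and lowest common ancestor $x$. The labelings agree at the root. By (i), whenever they agree at a common path node they use the same voter there, and so agree at its children. Hence $y(x0)=y'(x0)$.

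Now $x0\in\operatorname{pre}(\gamma')$. By (ii), the voter at $\gamma'$ was opened strictly after the voter that $y$ uses at $x0$. Applying (ii) along the path from $x0$ to $\gamma$, that voter was opened no earlier than the voter at $\gamma$. So the voters at the ready leaves were opened in distinct rounds, as required.

*Conclusion.* Suppose there is no coincidence, and all voters involved in a valid witness have been opened. The secret of its root voter is the name of its challenge voter. The secret of each other path voter occurs in the name of the voter at the parent node. By (ii), all its hash voters were opened before its challenge voter. Its three leaves are therefore ready, and the event in (4) occurs.

The total probability is at most $(d+1)/T+T^{-1/4}$, which is less than $1/4$ for large $d$.

A protocol that succeeds with probability $1/2$ must therefore cost more than $T^2B$ with probability at least $1/4$. Its expected cost is at least $T^2B/4$, which is at least $T/20$ times the sequential cost. Since $T=2^{\Omega(\sqrt{\log m})}$, the theorem follows. ∎

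Under a fixed tie-breaking order, a protocol must also exclude every witness that would beat the one it finds. That additional work is what makes compression possible in Theorem 1. A related distinction between unique and non-unique outputs appears in cryptography [19].

## 6 Computing Nearly Optimal Protocols

We now construct a protocol to which Theorem 1 can be applied. Let $\mathrm{OPT}$ be the least expected cost of a protocol that always determines the winner.

**Theorem 4.** *Consider prefix queries and a scoring vector with entries in $\{0,\dots,W\}$. Suppose each $P_i$ is given as a list of rankings with rational probabilities. There is a deterministic polynomial-time protocol that always determines the winner and has expected cost $O(\log^3(mnW))\cdot\mathrm{OPT}$.*

As in [12], the protocol first isolates a possible winner and then certifies it. We use the product construction of [5] and a greedy analysis in the style of [13]. A search over score thresholds keeps the goal values polynomial in $m$, $n$ and $W$.

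*Proof.* Multiply the scores by $m$, and use offsets $0,\dots,m-1$ for tie-breaking. All score bounds are then integers in $[0,R]$, where $R=m(nW+1)$. Fix a deterministic optimal protocol $\pi^*$, and let $C^*$ be its random cost. We use the potentials
$$\Phi_\tau=\sum_{\{c,c'\}\subseteq A,\ c\ne c'}(U(c)-\tau)^+(U(c')-\tau)^+,\qquad\Psi_a=\sum_{c\ne a}(U(c)-L(a))^+ ,$$
for integers $0\le\tau\le R$ and alternatives $a$. The first vanishes when at most one upper bound exceeds $\tau$. The second vanishes when $a$ is certified. Both are integers between $0$ and $Q=m^2R^2$, and neither increases as information is added.

Each potential $\Phi$ has the following property.

$(*)$ If adding information from all voters at once makes $\Phi$ vanish, then the decreases obtained by adding each voter's information alone sum to at least $\Phi$.

For one factor of the form $(\cdot)^+$, this holds because $U$ and $L$ are sums over voters. If a product vanishes, then one of its factors vanishes, and each relative decrease of the product is at least that of this factor. Summing over terms gives $(*)$.

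*A subroutine.* Put $h=\lceil\log_2(R+1)\rceil+1$ and $\eta=1/(4h)$. Given a potential $\Phi$ and a budget $B$, the procedure $\mathrm{Reduce}(\Phi,B)$ repeats the following while $\Phi>0$. It looks for a voter and an interview such that, under the current posterior,
$$\mathbb E[\text{decrease of }\Phi]>\frac{\eta\Phi}{B}\,\mathbb E[\text{cost}]. \tag{5}$$
It conducts such an interview if one exists, and halts otherwise.

An interview is a stopping rule on the tree of prefixes of the voter's listed rankings. Backward induction therefore tests (5) in polynomial time.

Along any run, the relative decreases of $\Phi$ sum to at most $1+\ln Q$. By (5), the expected cost of a call is at most $(B/\eta)(1+\ln Q)$.

Say that a call *misses* if it halts with $\Phi>0$, although $C^*\le B$ and $\Phi$ vanishes on the final partial profile of $\pi^*$. We claim that a call misses with conditional probability at most $\eta$.

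Condition on the history at which it halts with $\Phi>0$. Run $\pi^*$ on the true profile, stopping before its cost would exceed $B$. Let $g_i$ be the decrease of $\Phi$ obtained by adding only voter $i$'s answers in this run. For fixed rankings of the other voters, the additional steps taken with $i$ form an interview, and this interview violates (5). By independence,
$$\sum_i\mathbb Eg_i\le\frac{\eta\Phi}{B}\cdot B=\eta\Phi .$$
A miss implies $\sum_ig_i\ge\Phi$ by $(*)$. Markov's inequality proves the claim.

*The protocol.* Run stages $j=0,1,2,\dots$ with $B=2^j$, until a certificate is found. If $B$ is at least the cost of eliciting everything, do that. Otherwise:

1. Set $\tau_-=-1$ and $\tau_+=R$. While $\tau_+-\tau_->1$, let $\tau$ be the rounded midpoint and call $\mathrm{Reduce}(\Phi_\tau,B)$. Set $\tau_+=\tau$ if now $\Phi_\tau=0$, and set $\tau_-=\tau$ otherwise.
2. Let $a$ maximize $U$, and call $\mathrm{Reduce}(\Psi_a,B)$.

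Each conducted interview takes at least one new step, so the total running time is polynomial. A stage makes at most $h$ calls. Given that it is reached, its expected cost is $O(B\log^3(mnW))$, and it contains a miss with probability at most $1/4$.

Suppose $C^*\le B$ and no call misses. Let $a^*$ be the winner, let $U^*,L^*$ be the final bounds of $\pi^*$, and put $\tau^*=\max_{c\ne a^*}U^*(c)$. Then $\tau^*<L^*(a^*)$. Every call with $\tau\ge\tau^*$ succeeds, so the search ends with $\tau_+\le\tau^*$ and $\Phi_{\tau_+}=0$. At most one alternative now has $U>\tau^*$. The winner does, since
$$U(a^*)\ge s(a^*,\mathbf v)\ge L^*(a^*)>\tau^*.$$
Hence $a=a^*$, and the last call produces a certificate.

Let $u_j$ be the probability that the protocol is unfinished after stage $j$, with $u_{-1}=1$. We have shown that
$$u_j\le u_{j-1}/4+\Pr[C^*>2^j].$$
The finite sum $S=\sum_{j\ge0}2^ju_{j-1}$ therefore satisfies
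$$S\le1+S/2+2\sum_{j\ge0}2^j\Pr[C^*>2^j]\le1+S/2+4\,\mathrm{OPT}.$$
Since $\mathrm{OPT}\ge1$, we get $S\le10\,\mathrm{OPT}$. The expected cost is $O(S\log^3(mnW))$. ∎

Applying Theorem 1(a) to this protocol gives the following.

**Corollary 1.** *Under the assumptions of Theorem 4, for every $r\ge1$ and fixed $\delta>0$, there is an $r$-round protocol that determines the winner with probability at least $1-\delta$. It runs in time polynomial in the input size and $r$. Its expected cost is at most $r^2m^{1/r}\operatorname{polylog}(mnWr)\cdot\mathrm{OPT}$.*

Some logarithmic loss in Theorem 4 is unavoidable unless P = NP. Given a set cover instance, use the ballots of Theorem 2 with one rival per element and one deterministic voter per set, who rejects the rivals in her set. Pad with dummies so that $n\le k$. In any certificate, the voters read to position $k$ form a cover. Conversely, a cover of size $t$ gives a certificate of cost at most $2kt$. The logarithmic hardness of set cover [6] therefore carries over.

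## 7 Concluding Remarks

For winner determination under scoring rules with independent voters and prefix queries, the worst-case cost of allowing only $r$ rounds is a factor $m^{1/r}$, up to factors polynomial in $r$ and $\log m$ at any fixed confidence level. Simulating the other voters is enough to attain this bound. A protocol that is free to choose among acceptable alternatives can be harder to parallelize.

Several questions remain. For regret guarantees, we have not closed the gap between Theorem 3 and the upper bound of Theorem 1, which is linear in the number of contenders. Our lower bounds do not rule out better tradeoffs for Borda or for identically distributed voters. Theorem 1 needs only a sampler, but Theorem 4 needs listed distributions. Extending it to Mallows models would require an efficient approximation of the single-voter stopping problem (5). Finally, it would be useful to know which non-positional rules admit a comparable compression of rounds.
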